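# Geometric Programming with a Single Reversed Binomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *reversed geometric program* minimizes a posynomial subject to upper and lower bounds on other posynomials. If it has $n$ terms and $m$ variables, its *degree of difficulty* is $d=n-m-1$. It is convex in the logarithms of the variables when each posynomial bounded from below has only one term.

The smallest departure from that convex case already gives the largest possible order of growth in the number of local minima. For each fixed $d\geq1$, with no restriction on the size of the exponents and coefficients, the maximum number of strict local minima is of order $n^d$. This order is attained by programs whose only lower-bound constraint is $t_1+t_2\geq1$. For each fixed $k\geq3$, the same construction gives polynomials in $m$ variables, with at most $m+k+1$ terms and at most two negative coefficients, whose positive zero sets have at least a constant times $m^{k-2}$ compact components. The known upper bound is of order $m^{k-1}$.

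## 1. Introduction

Duffin and Peterson (Ref. 1) reduced signomial programming to the study of reversed geometric programs, which differ from the prototype programs of Ref. 2 by having constraints of the form $g(t)\geq1$. They showed that the logarithm of the dual objective function is concave in the variables belonging to the objective and the prototype constraints, and convex in those belonging to the reversed constraints. They also showed that the *equilibrium solutions*, studied under other names by Passy and Wilde (Ref. 3) and Avriel and Williams (Ref. 4), satisfy $d$ nonlinear equations in the dual variables.

Their theory thus offers two measures of difficulty: the number $d$ of equilibrium equations, and the size of the reversed part. It is natural to ask whether a small reversed part keeps the number of local minima below what $d$ alone would permit. The test case is one reversed constraint with two terms, where all of the nonconvexity lies in a single dual variable.

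We show that, in order of growth, nothing is gained. For fixed $d\geq1$, every program with $n$ terms has $O(n^d)$ strict local minima (Theorem 2.1). Programs whose only reversed constraint is $t_1+t_2\geq1$ can have a constant times $n^d$ of them, all with different objective values (Theorem 4.2).

The upper bound is a consequence of the fewnomial bound of Bihan and Sottile (Ref. 5). For systems of equations, the order of that bound was shown to be sharp by Bihan, Rojas, and Sottile (Ref. 6), and better constants were recently obtained by Bihan (Ref. 7) and by Wang and Wang (Ref. 8). However, rewriting such a system directly as a program calls for reversed constraints for every equation, so those examples do not settle our question.

That one nonconvex direction can cause trouble is known from the work of Pardalos and Vavasis (Ref. 9) on quadratic programming. The nearest counting result concerns planar projections of $d$-dimensional polytopes with $n$ facets. For fixed $d$, Amenta and Ziegler (Ref. 10) showed that their maximum number of vertices is of order $n^{\lfloor d/2\rfloor}$. Our construction borrows the idea of nested oscillation from their deformed products, but it is analytic and gains a factor of order $n$ from every dimension. We build a convex function with a narrow valley, along which each variable is nearly a prescribed polynomial in the preceding one. The degrees of these polynomials multiply, while the numbers of terms only add.

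The construction also bears on the positive zero set of one polynomial with $m$ variables and $m+k+1$ terms. When the exponent vectors affinely span $\mathbb R^m$ and the zero set is smooth, Bihan, Humbert, and Tavenas (Ref. 11) proved that it has at most $8\cdot2^{(k-1)(k-2)/2}(m+1)^{k-1}$ components. They also proved that combinatorial patchworking yields at most $k+1$. For $k=2$ and generic data, Deng, Rojas, and Russell (Ref. 12) obtained the bound 3. We know of no earlier examples in which the number of components is unbounded for fixed $k$. Theorem 5.1 gives a constant times $m^{k-2}$ compact components for each fixed $k\geq3$.

Those examples need only two negative coefficients. With one negative coefficient, the set where the polynomial is negative is connected (see Feliu and Telek, Ref. 13). With two, we find that its number of components can be exponential in the number of terms.

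Apart from the Bihan–Sottile bound, the proofs use only standard facts from analysis, among them Gaussian quadrature and Sard's theorem.

## 2. Reversed Geometric Programs and the Number of Their Local Minima

We use the notation of Ref. 1. The indices $1,\dots,n$ are partitioned into blocks $[k]$, $k\in\{0\}\cup P\cup R$. Each index $i$ has a coefficient $c_i>0$ and an exponent vector $a_i\in\mathbb R^m$. The $a_i$ are the rows of the *exponent matrix*.

**Primal Program A.** Minimize $g_0(t)$ over $t>0$, subject to the prototype constraints $g_k(t)\leq1$, $k\in P$, and the reversed constraints $g_k(t)\geq1$, $k\in R$. Here $g_k=\sum_{i\in[k]}u_i$, where $u_i=c_it^{a_i}$ for $k\notin R$ and $u_i=c_it^{-a_i}$ for $k\in R$.

**Dual Program B.** Put $\lambda_k=\sum_{i\in[k]}\delta_i$. The dual constraints are
$$\delta\geq0,\qquad \lambda_0=1,\qquad \sum_{i=1}^n\delta_ia_i=0 .$$
For $\delta>0$, the dual objective function $v$ is given by
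$$\log v(\delta)=\sum_{i\in[0]}\delta_i\log\frac{c_i}{\delta_i}+\sum_{k\in P}\sum_{i\in[k]}\delta_i\log\frac{c_i\lambda_k}{\delta_i}-\sum_{k\in R}\sum_{i\in[k]}\delta_i\log\frac{c_i\lambda_k}{\delta_i}.\tag{1}$$

A feasible $t$ is an *equilibrium solution* if some dual feasible $\delta$ satisfies
$$\delta_ig_0(t)=u_i(t),\quad i\in[0];\qquad \delta_i=\lambda_ku_i(t),\quad i\in[k],\ k\in P\cup R.\tag{2}$$

We take $d=n-m-1$ as the degree of difficulty. In the programs constructed below, this is also the dimension of the dual feasible set, and hence the number of equilibrium equations in Section 5 of Ref. 1.

The Bihan–Sottile theorem (Ref. 5) concerns $N$ equations in $N$ positive variables that involve $N+j+1$ monomials in all, with real exponents. It states that the number of nondegenerate solutions is less than $\frac14(e^2+3)\,2^{j(j-1)/2}N^j$. It yields the following bound, for which no constraint qualification is needed.

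**Theorem 2.1.** A reversed geometric program with $n$ terms and degree of difficulty $d\geq1$ has fewer than $5\cdot2^{d(d+1)/2}n^d$ strict local minima.

**Proof.** Work in the variables $z=\log t$. Given $K$ strict local minima $z^l$, choose disjoint closed balls $B_l$ centered at them, such that $g_0>g_0(z^l)$ at every feasible point of $\partial B_l$. By compactness, there is an $\epsilon>0$ such that $g_0>g_0(z^l)+2\epsilon$ at every point of $\partial B_l$ that violates no constraint by more than $\epsilon$.

Consider the exponents and coefficients for which each posynomial differs from the given one by less than $\epsilon$ on the balls, and each $z^l$ satisfies all constraints strictly. They form an open set. It is nonempty, since we may slightly decrease the prototype coefficients and slightly increase the reversed ones. Each program in this set attains its minimum over the feasible part of $B_l$ at an interior point of $B_l$, and so has at least $K$ local minima. We may therefore fix exponent vectors that are distinct and of which every $m$ are linearly independent, and still vary the coefficients in an open set.

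For $S\subseteq P\cup R$, consider the following system in $t$ and positive multipliers $\mu_k$:
$$\sum_{i\in[0]}u_ia_i+\sum_{k\in S}\mu_k\sum_{i\in[k]}u_ia_i=0,\qquad \mu_k(g_k-1)=0,\quad k\in S.\tag{3}$$
If it has a solution, the exponent vectors that occur in it are linearly dependent. Their number is then $m+1+j$ with $0\leq j\leq d$, and they span $\mathbb R^m$.

At any solution, the left sides of (3) form a submersion in $(z,\mu,c)$. Indeed, let a covector $(\xi,\eta)$ annihilate all partial derivatives. The derivatives in the $c_i$ give $\langle a_i,\xi\rangle=0$ for $i\in[0]$, and $\langle a_i,\xi\rangle=-\eta_k$ for $i\in[k]$, $k\in S$. The derivative in $\mu_k$ then gives $\eta_k=0$, and so $\xi=0$. The map $(z,c)\mapsto(g_k)_{k\in S}$ is also a submersion, since each block of coefficients can be scaled separately.

By Sard's theorem, we can thus choose $c$ so that all solutions of all the systems (3) are nondegenerate, and so that the active constraints have independent gradients at every feasible point. Each local minimum then solves (3), with $S$ the support of its Kuhn–Tucker multiplier vector.

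System (3) has $N=m+|S|\leq2n$ unknowns and $N+j+1$ monomials. The set $S$ is determined by the $d-j$ terms that it omits. Hence
$$K\leq\sum_{j=0}^d\binom n{d-j}\,3\cdot2^{j(j-1)/2}(2n)^j\leq3\sqrt e\;2^{d(d-1)/2}(2n)^d .$$
Since $3\sqrt e<5$, Theorem 2.1 follows. ∎

## 3. Convex Functions That Compose Polynomials

This section supplies the convex functions from which all of our examples are made. For affine functions $\ell$ and $\ell'$, an *atom* of type I, II, or III is, respectively,
$$\ell\log\ell,\qquad \ell\log\ell+\ell'\log\ell'-(\ell+\ell')\log(\ell+\ell'),\qquad \exp\ell .$$
The first is defined where $\ell>0$, and the second where $\ell>0$ and $\ell'>0$. Types I and II are the contributions to $-\log v$ of an objective term and of a two-term prototype constraint, up to linear terms. Type III is a primal term.

An *atomic function* is the sum of an affine function and finitely many atoms, on the intersection of their domains. A positive multiple of an atom is an atom of the same type plus an affine function.

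**Lemma 3.1.** An atomic function is convex. If its set of minimizers is nonempty and compact, then that set is a single point, at which the Hessian is positive definite.

**Proof.** Along a line on which $\ell$ and $\ell'$ have slopes $b$ and $b'$, the three atoms have second derivatives
$$\frac{b^2}{\ell},\qquad \frac{(b\ell'-b'\ell)^2}{\ell\ell'(\ell+\ell')},\qquad b^2\exp\ell .$$
These are nonnegative. Since $b\ell'-b'\ell$ is constant on the line, each of them vanishes identically if it vanishes once. A null direction of the Hessian at a minimizer would therefore make the function constant on the whole open interval in which that line meets the domain. This contradicts compactness. Uniqueness follows from convexity. ∎

**Definition 3.1.** An atomic function $\Phi(x,y)$, where $x$ is a scalar and $y$ is a vector, is *regular* over a compact interval $I$ if $\Phi(x,\cdot)$ has a nonempty compact set of minimizers for each $x\in I$. Its *marginal* is $\varphi(x)=\min_y\Phi(x,y)$. When there are no variables $y$, regularity means that $I$ lies in the domain of $\Phi$.

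By Lemma 3.1 and the implicit function theorem, the minimizer $y(x)$ of a regular function is unique, and both $y(x)$ and $\varphi(x)$ are analytic on $I$. The next lemma shows that regularity survives small perturbations.

**Lemma 3.2.** Let $F(s,y)$ be continuous on an open set. Suppose that, for each $s$ in a compact interval $J$, the function $F(s,\cdot)$ has a unique minimizer $y(s)$, depending continuously on $s$. Let $F_\tau\to F$ uniformly on compact subsets as $\tau\to0$, where each $F_\tau(s,\cdot)$ is convex on an open convex domain. Then, for small $\tau$ and all $s\in J$, the minimizers of $F_\tau(s,\cdot)$ form a nonempty compact set. Moreover, $\min_yF_\tau\to\min_yF$ uniformly on $J$.

**Proof.** Choose $\rho>0$ so that the tube $\{s\in J,\ |y-y(s)|\leq\rho\}$ lies in the open set. For some $c>0$, we have $F(s,y)\geq F(s,y(s))+c$ whenever $|y-y(s)|=\rho$. For small $\tau$, the same holds for $F_\tau$ with $c/2$ in place of $c$. By convexity, $F_\tau(s,\cdot)$ attains its minimum, and does so only inside the tube, where the convergence is uniform. ∎

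To the three types of atoms we attach the *kernels*
$$\kappa_{\rm I}(u)=(1+u)\log(1+u)-u,\qquad \kappa_{\rm II}(u)=\frac{u^2}{1+u},\qquad \kappa_{\rm III}(u)=e^{-u}-1+u .$$
Each has an expansion $\sum_{j\geq2}\kappa_ju^j$ in which no $\kappa_j$ is zero. The first and third are atoms up to affine terms. The second is a limit of such functions of type II. To be precise, with $\ell=1+u+\theta u$ and $\ell'=1+u-\theta u$, Taylor's formula gives
$$\theta^{-2}\big[\ell\log\ell+\ell'\log\ell'-(\ell+\ell')\log(\ell+\ell')+2(1+u)\log2\big]\longrightarrow\kappa_{\rm II}(u)\tag{4}$$
as $\theta\to0$, uniformly for $|u|\leq\frac12$.

**Definition 3.2.** A function $\Psi$, analytic near 0, is *matched* by a kernel $\kappa$ with $\nu$ nodes if there are distinct positive numbers $\omega_i$ and positive numbers $w_i$ such that
$$\Psi(x)=\sum_{i=1}^\nu w_i\kappa(\omega_ix)+O(x^{2\nu+2}).$$

Every kernel is matched by itself with one node. The construction also depends on the function
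$$\Theta(y)=\tfrac23(1+y)^{3/2}-y-\tfrac23 .$$
It has two properties that we need together. Its convex conjugate is the polynomial $\xi^2+\xi^3/3$ for $\xi>-1$, and it can be matched to every order. The matching uses Gaussian quadrature, which Fawzi, Saunderson, and Parrilo (Ref. 14) applied in a similar way to approximate the logarithm by rational functions.

**Lemma 3.3.** For every $\nu\geq1$, the function $\Theta$ is matched with $\nu$ nodes by $\kappa_{\rm I}$ and by $\kappa_{\rm III}$, and the function $\kappa_{\rm I}$ is matched with $\nu$ nodes by $\kappa_{\rm II}$.

**Proof.** In each case $\Psi(0)=\Psi'(0)=0$, and $\Psi''(x)=\int\kappa''(\omega x)\rho(\omega)\,d\omega$ for a positive density $\rho$ with finite moments. Indeed,
$$\Theta''(x)=\frac1{2\pi}\int_0^1\frac{d\omega}{(1+\omega x)\sqrt{\omega(1-\omega)}}=\frac1{2\sqrt\pi}\int_0^\infty e^{-\omega x}\,\frac{e^{-\omega}}{\sqrt\omega}\,d\omega ,$$
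$$\kappa_{\rm I}''(x)=\int_0^1\frac{2}{(1+\omega x)^3}\,(1-\omega)\,d\omega .$$
The coefficient of $x^j$ in $\Psi$ is therefore $\kappa_j\int\omega^{j-2}\rho\,d\omega$. Gaussian quadrature (Section 3.4 of Ref. 15) provides $\nu$ distinct positive nodes $\omega_i$, with positive weights, that reproduce the moments of $\rho$ of orders $0,\dots,2\nu-1$. Dividing the weights by $\omega_i^2$ gives the $w_i$. ∎

The following lemma uses a small change in the matching atoms to couple $x$ to one new variable through arbitrary polynomials.

**Lemma 3.4.** Let $r\geq0$ be an integer, and put $N=2r+1$ and $\nu=3r+1$. Suppose that $\Psi$ is matched with $\nu$ nodes by a kernel $\kappa$. Let $p$ and $q$ be polynomials of degrees at most $N$ and $3N$, and put $\gamma=\tau^{3N+1/2}$. For small $\tau>0$, there are atomic functions $H_\tau(x,y)$ of two scalar variables, each having $\nu$ atoms of the type of $\kappa$, such that
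$$\gamma^{-1}\big[H_\tau(\tau s,y)-\Psi(\tau s)\big]\longrightarrow q(s)+p(s)\,y\qquad(\tau\to0)$$
uniformly on compact subsets of $\mathbb R^2$. If $p=0$, then $H_\tau$ does not depend on $y$.

**Proof.** Let $\Psi_j$, $p_j$, and $q_j$ denote Taylor coefficients at 0, and note that $2\nu+1=3N$.

The map $(w,\omega)\mapsto(\sum_iw_i\omega_i^j)_{j=2}^{3N}$ has a nonsingular Jacobian at the matching data. Otherwise, a nonzero polynomial of degree at most $2\nu+1$ would have double zeros at $0,\omega_1,\dots,\omega_\nu$. Since $\gamma\tau^{-j}\to0$ for $j\leq3N$, we can find $w_i$ and $\omega_i$, tending to the matching data as $\tau\to0$, for which
$$\kappa_j\sum_iw_i\omega_i^j=\Psi_j+\gamma\tau^{-j}q_j,\qquad j=2,\dots,3N.\tag{5}$$
Next, set $b_i=0$ for $N<i\leq\nu$, and determine $b_1,\dots,b_N$ from the Vandermonde system
$$(j+1)\kappa_{j+1}\sum_iw_ib_i\omega_i^j=\gamma\tau^{-j}p_j,\qquad j=1,\dots,N.\tag{6}$$
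Its matrix tends to a nonsingular matrix, so $|b|=O(\gamma\tau^{-N})$. Define
$$H_\tau(x,y)=\sum_iw_i\kappa(\omega_ix+b_iy)+\gamma\,(q_0+q_1x/\tau+p_0y).$$

For bounded $s$ and $y$, the sum in this formula, taken at $x=\tau s$, equals
$$\sum_iw_i\kappa(\omega_i\tau s)+y\sum_iw_ib_i\kappa'(\omega_i\tau s)+O(|b|^2).$$
Expanding in powers of $\tau s$ and using (5) and (6), we obtain
$$H_\tau(\tau s,y)=\Psi(\tau s)+\gamma\,[q(s)+p(s)y]+O(\tau^{3N+1})+O(|b|\tau^{N+1})+O(|b|^2).$$
After division by $\gamma$, the three errors are $O(\tau^{1/2})$, $O(\tau)$, and $O(\tau^{N+1/2})$.

For types I and III, the function $H_\tau$ is already atomic. For type II, replace $\kappa_{\rm II}$ by the left side of (4), with $\theta$ so small that the added error is $O(\gamma\tau)$. Finally, $p=0$ gives $b=0$, which proves the last assertion. ∎

We can now chain these couplings. The resulting theorem says that a composition of $d$ polynomials can be written, on a small scale, into the marginal of an atomic function of $d$ variables.

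**Theorem 3.1.** Let $r_1,\dots,r_d\geq0$ be integers, and put $N_j=2r_j+1$ and $\nu_j=3r_j+1$. Let $T$ be any type, and let $T'$ be I or III. Suppose that $\Psi$ is matched by $\kappa_T$ with $\nu_1$ nodes. Let
$$Q=f_d\circ\cdots\circ f_1,$$
where the $f_j$ are polynomials with $\deg f_j\leq N_j$ for $j<d$ and $\deg f_d\leq3N_d$.

For each compact interval $J$ and each $\epsilon>0$, there are numbers $0<\tau<\epsilon$ and $0<\alpha<\epsilon\tau^2$, and an atomic function $\Phi$ of $d$ variables, with the following properties.

(i) $\Phi$ has $\nu_1$ atoms of type $T$ and $\nu_2+\dots+\nu_d$ further atoms of type $T'$.

(ii) $\Phi$ is regular over $\tau J$, and its marginal satisfies
$$|\varphi(\tau s)-\Psi(\tau s)-\alpha Q(s)|\leq\epsilon\alpha,\qquad s\in J .$$

**Proof.** For $d=1$, apply Lemma 3.4 with $p=0$ and $q=f_1$, and take $\alpha=\gamma$.

For $d>1$, put $\tilde Q=f_d\circ\cdots\circ f_2$, and let $J'$ be a compact interval containing $f_1(J)$ in its interior. By Lemma 3.3, the induction hypothesis applies to $\Theta$, $\tilde Q$, and $J'$, with all atoms of type $T'$. For any $\eta>0$, it gives numbers $\sigma<\eta$ and $\beta<\eta\sigma^2$, and an atomic function $\tilde\Phi(y,y')$ of $d-1$ variables that is regular over $\sigma J'$. Its marginal satisfies
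$$|\tilde\varphi(y)-\Theta(y)-\beta\tilde Q(y/\sigma)|\leq\eta\beta,\qquad y\in\sigma J'.\tag{7}$$

Put $\xi=\xi(s)=\sigma f_1(s)/2$, and define
$$F(s,y,y')=\xi^2+\xi^3/3-\xi y+\tilde\Phi(y,y'),\qquad \Delta(s,y)=\xi^2+\xi^3/3-\xi y+\Theta(y).$$
We first locate the minimum of $F(s,\cdot,\cdot)$. All estimates are uniform for $s\in J$ as $\eta\to0$.

Direct substitution shows that $\Delta$ and $\partial\Delta/\partial y$ vanish at $y_0=2\xi+\xi^2$. Moreover, $y_0/\sigma\to f_1(s)$, so $y_0\in\sigma J'$. Since $\Theta''\geq\frac14$ on $\sigma J'$, we have $\Delta\geq(y-y_0)^2/8$ there. By (7),
$$\Big|\min_{y'}F(s,y,y')-\Delta(s,y)-\beta\tilde Q(y/\sigma)\Big|\leq\eta\beta,\qquad y\in\sigma J'.\tag{8}$$
Comparison with $y_0$ shows that every minimizer $y^*$ of $\min_{y'}F$ over $\sigma J'$ satisfies $|y^*-y_0|=O(\sqrt\beta)=o(\sigma)$. Hence $y^*/\sigma\to f_1(s)$, and $y^*$ is interior to $\sigma J'$.

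By convexity, these points $y^*$, together with the corresponding minimizing $y'$, are exactly the minimizers of $F(s,\cdot,\cdot)$ on its whole domain. They form a nonempty compact set. Lemma 3.1 and the implicit function theorem show that the minimizer is unique and depends continuously on $s$. Also, (8) gives
$$\tilde Q(y^*/\sigma)-\eta\leq\beta^{-1}\min F\leq\tilde Q(y_0/\sigma)+\eta .$$
Both bounds tend to $Q(s)$. We now fix $\eta$ so small that
$$|\min F(s,\cdot,\cdot)-\beta Q(s)|\leq\epsilon\beta/2,\qquad s\in J.\tag{9}$$

Apply Lemma 3.4 with $p=-\xi$ and $q=\xi^2+\xi^3/3$, whose degrees are at most $N_1$ and $3N_1$. Set
$$\Phi(x,y,y')=H_\tau(x,y)+\gamma\,\tilde\Phi(y,y').$$
This function has property (i). As $\tau\to0$,
$$\gamma^{-1}\big[\Phi(\tau s,y,y')-\Psi(\tau s)\big]\longrightarrow F(s,y,y')$$
uniformly on compact subsets of the domain of $F$. Lemma 3.2 and (9) give property (ii) for small $\tau$, with $\alpha=\gamma\beta$. Since $\gamma/\tau^2\to0$, we may also require $\tau<\epsilon$ and $\alpha<\epsilon\tau^2$. The induction is complete. ∎

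**Definition 3.3.** A continuous function *oscillates $K$ times* on an interval if it is positive at $K+1$ points, called *barriers*, and its minima over the $K$ intervals between consecutive barriers are negative and pairwise distinct.

This property survives small uniform perturbations. We call an atomic function *rational* if all of the affine functions in its description have rational coefficients.

**Corollary 3.1.** Let $r_j$, $T$, $T'$, and $\Psi$ be as in Theorem 3.1, and put $K=(3N_1\cdots N_d-1)/2$. For either choice of sign, there is a rational atomic function $\Phi$ of $d$ variables with property (i), regular over an interval $I\subset(-1,1)$, such that $\varphi$ is not affine and $\pm(\Psi-\varphi)$ oscillates $K$ times on $I$.

**Proof.** The Chebyshev polynomial $C_D$ of degree $D=3N_1\cdots N_d$ is the composition of those of degrees $N_1,\dots,N_{d-1},3N_d$. Apply Theorem 3.1 with $Q=\mp C_D$ and $J=[-1,1]$, and add $\mp\alpha x/(2\tau)$ to $\Phi$. Then $\pm\alpha^{-1}(\Psi-\varphi)(\tau s)$ is within $\epsilon$ of $C_D(s)+s/2$.

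At $s_j=-\cos(j\pi/D)$, we have $C_D(s_j)=(-1)^{j+1}$. Thus $C_D(s)+s/2$ is positive at $s_1,s_3,\dots,s_D$. For even $j\geq2$, its minimum over $[s_{j-1},s_{j+1}]$ lies between $-1+s_{j-1}/2$ and $-1+s_j/2$. These ranges are negative and disjoint, so there are $K$ oscillations when $\epsilon$ is small.

Furthermore, $\Psi''(0)>0$ and $\alpha<\epsilon\tau^2$, so $\varphi(\tau)+\varphi(-\tau)>2\varphi(0)$ for small $\epsilon$. By Lemma 3.2, all of these properties persist when the affine functions are replaced by close rational approximations. ∎

## 4. Programs with a Single Reversed Binomial

The next theorem turns an atomic function into a dual program, and turns the oscillations of its marginal into primal local minima.

**Theorem 4.1.** Let $\Phi$ be a rational atomic function of $x=(x_1,\dots,x_d)$, consisting of an affine function, $\nu'$ atoms of type I, and $\nu''$ atoms of type II. Suppose that $\Phi$ is regular over $I\subset(-1,1)$, that $\varphi$ is not affine, and that $\kappa_{\rm I}-\varphi$ oscillates $K$ times on $I$. Then there is a program A with the following properties.

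(i) It has $n=\nu'+2\nu''+3$ terms, rational exponents, and degree of difficulty $d$.

(ii) Its constraints are $\nu''$ two-term prototype constraints and the reversed constraint $t_1+t_2\geq1$.

(iii) It has at least $K$ strict local minima that are equilibrium solutions and have pairwise distinct objective values.

**Proof.** We first observe that the affine functions occurring in the atoms cannot all be constant along a nonzero direction. If they were, $\Phi$ would be affine along that direction. A direction with zero first component would contradict regularity, and any other would make $\varphi$ affine.

*The program.* Let $L$ be the sum of the affine functions in the atoms of type I. For a large integer $M$, put
$$\Phi_M=\Phi+M\kappa_{\rm I}(-L/M).$$
This function is atomic, and it tends to $\Phi$ uniformly on compact subsets. By Lemma 3.2, we may fix $M\geq2$ so that $\Phi_M$ is regular over $I$ and the analytic function
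$$V(x_1)=\kappa_{\rm I}(x_1)+M\kappa_{\rm I}\big(-(1+x_1)/M\big)-\varphi_M(x_1)$$
oscillates $K$ times. Here $\varphi_M$ is the marginal of $\Phi_M$.

Define an affine map $\delta:\mathbb R^d\to\mathbb R^n$ block by block.

- The objective block consists of $\ell/M$ for each atom of type I, together with $1-L/M$.
- Each atom of type II gives a prototype block $(\ell/M,\ \ell'/M)$.
- The reversed block is $\delta_{n-1}=(1+x_1)/M$, $\ \delta_n=1-\delta_{n-1}$.

The objective block and the reversed block each sum to 1. By our first observation, the components $\delta_1,\dots,\delta_{n-2}$ span all affine functions of $x$. Hence the linear span $W$ of the vectors $\delta(x)$ has dimension $d+1$, and it contains no nonzero vector supported on the last two coordinates.

Take as the columns of the exponent matrix a rational basis of $W^\perp$. This matrix has rank $m=n-d-1$, and the dual feasible solutions are precisely the nonnegative vectors $\delta(x)$. Its last two rows are linearly independent, so the basis can be chosen to make $t^{-a_{n-1}}=t_1$ and $t^{-a_n}=t_2$.

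Set $c_{n-1}=c_n=1$. Substitution in (1) shows that, whenever $\delta(x)>0$,
$$M\log v(\delta(x))=\kappa_{\rm I}(x_1)+M\kappa_{\rm I}\big(-(1+x_1)/M\big)-\Phi_M(x)\tag{10}$$
up to an affine function of $x$. The other coefficients enter only through $M\sum_{i\leq n-2}\delta_i(x)\log c_i$, which can be made any affine function. We choose them so that (10) holds exactly. This establishes (i) and (ii). For fixed $x_1\in I$, the maximum of (10) over the other variables is $V(x_1)$.

*A lower bound for the objective.* Put
$$X(t)=\frac{Mt_1}{t_1+t_2}-1 .$$
Suppose that $t$ satisfies the prototype constraints and that $X(t)\in I$. Let $\delta=\delta(x)$, where $x$ maximizes (10) subject to $x_1=X(t)$. The inequality of the arithmetic and geometric means gives
$$g_0\geq\prod_{i\in[0]}(u_i/\delta_i)^{\delta_i},\qquad 1\geq g_k^{\lambda_k}\geq\prod_{i\in[k]}(u_i\lambda_k/\delta_i)^{\delta_i},\quad k\in P.\tag{11}$$
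Because $(\delta_{n-1},\delta_n)$ is proportional to $(t_1,t_2)$, we also have
$$(t_1+t_2)^{-1}=(t_1/\delta_{n-1})^{-\delta_{n-1}}(t_2/\delta_n)^{-\delta_n}.$$
This is the condensation of Ref. 4, taken at the weights for which it is exact. Multiplying these relations and using $\sum_i\delta_ia_i=0$, we obtain
$$g_0(t)\geq(t_1+t_2)\exp\big[V(X(t))/M\big].\tag{12}$$

*The local minima.* Let $x_1^*$ minimize $V$ between two consecutive barriers. It lies strictly between them, and it is a strict local minimizer because $V$ is analytic and nonconstant. Let $x^*$ maximize (10) subject to $x_1=x_1^*$, and put $\delta^*=\delta(x^*)>0$. Since $V'(x_1^*)=0$, the point $x^*$ is stationary for (10).

That $\delta^*$ comes from a primal equilibrium solution is an instance of Theorems 4.2 and 4.3 of Ref. 1, but it is quickly verified here. Put
$$\zeta_i=\log\frac{\delta_i^*v(\delta^*)}{c_i}\quad(i\in[0]),\qquad \zeta_i=\pm\log\frac{\delta_i^*}{\lambda_k^*c_i}\quad(i\in[k],\ k\neq0),$$
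with the minus sign in the reversed block. By (1), $\zeta$ is orthogonal to $\delta^*$. Also, $\zeta$ differs from $-\nabla\log v(\delta^*)$ by a vector that is constant on $[0]$ and zero elsewhere. Stationarity therefore makes $\zeta$ orthogonal to every difference $\delta(x)-\delta^*$.

Thus $\zeta\in W^\perp$, and there is a $t^*>0$ with $\zeta_i=\langle a_i,\log t^*\rangle$ for all $i$. This means that
$$u_i(t^*)=\delta_i^*v(\delta^*)\quad(i\in[0]),\qquad u_i(t^*)=\delta_i^*/\lambda_k^*\quad(i\in[k],\ k\neq0).$$
Hence all constraints hold with equality at $t^*$, and so does (2). Moreover, $X(t^*)=x_1^*$ and $g_0(t^*)=\exp[V(x_1^*)/M]$.

Now let $t$ be feasible and close to $t^*$, with $g_0(t)\leq g_0(t^*)$. Inequality (12) forces $X(t)=x_1^*$, $t_1+t_2=1$, $g_0(t)=g_0(t^*)$, and equality throughout (11). Consequently $u_i(t)=u_i(t^*)$ for every $i$. Since the exponent matrix has rank $m$, we conclude that $t=t^*$.

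So $t^*$ is a strict local minimum. The $K$ minima of $V$ have distinct values, and (iii) follows. ∎

We now have what is needed to answer the question raised in Section 1.

**Theorem 4.2.** Let $d\geq1$ and $r\geq0$ be integers. In each of the following cases, there is a program with $n$ terms, rational exponents, and degree of difficulty $d$, whose only reversed constraint is $t_1+t_2\geq1$, and which has at least $K$ strict local minima. These minima are equilibrium solutions and have pairwise distinct objective values.

(i) $n\geq(d+1)(3r+1)+3$ and $K=[3(2r+1)^d-1]/2$. In this case each prototype constraint has two terms.

(ii) $n\geq(d-1)(3r+1)+4$ and $K=[3(2r+1)^{d-1}-1]/2$. In this case there are no prototype constraints.

**Proof.** Apply Corollary 3.1 with $\Psi=\kappa_{\rm I}$, $T'={\rm I}$, and the plus sign.

For (i), take $T={\rm II}$ and $r_1=\dots=r_d=r$, as Lemma 3.3 permits. Then $\nu''=3r+1$ and $\nu'=(d-1)(3r+1)$.

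For (ii), take $T={\rm I}$, $r_1=0$, and $r_2=\dots=r_d=r$. Then $\nu''=0$ and $\nu'=1+(d-1)(3r+1)$.

In either case, Theorem 4.1 gives the assertion for the least permitted $n$. For larger $n$, first add to $\Phi$ the required number of copies of the zero atom $1\log1$. ∎

**Corollary 4.1.** Fix $d\geq1$. As $n\to\infty$, the maximum number of strict local minima of a reversed geometric program with $n$ terms and degree of difficulty $d$ lies between
$$\big(\tfrac32+o(1)\big)\Big[\frac{2n}{3(d+1)}\Big]^d\qquad\text{and}\qquad 5\cdot2^{d(d+1)/2}n^d .$$
The same bounds hold for the programs whose only reversed constraint is $t_1+t_2\geq1$.

To see this, combine Theorem 2.1 with Theorem 4.2(i) for $r=\lfloor(n-d-4)/(3d+3)\rfloor$.

When $d$ is allowed to grow, the count is exponential even without prototype constraints. Taking $r=1$ in Theorem 4.2(ii), we obtain a posynomial that has at least $(3^d-1)/2$ strict local minima subject to $t_1+t_2\geq1$, in a program with only $4d$ terms.

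## 5. Signomials with Two Negative Terms

A program with no prototype constraints leads to a single signomial whose negative terms are those of the reversed constraint. Atoms of type III give such signomials directly. The first method is suited to small $k$, and the second to small $m$.

**Theorem 5.1.** Let $m\geq2$ and $k\geq3$, and put $h=\min(m,k-1)$. Let $r\geq0$ be an integer such that $(h-1)(3r+1)+4\leq m+k+1$, and put
$$K=\big[3(2r+1)^{h-1}-1\big]/2 .$$
There is a real polynomial $f$ in $m$ variables, with at most $m+k+1$ terms and at most two negative coefficients, that has the following properties in the positive orthant. Its zero set is smooth and has at least $K$ compact components, and the set $\{f<0\}$ has at least $K$ components.

**Proof.** It suffices to find a signomial $f$ with rational exponents, since a power substitution and multiplication by a monomial turn it into a polynomial.

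We shall arrange that 0 is a regular value of $f$, and that there are $K+1$ *walls* $t_1=\text{const}$ on which $f>0$. In each closed slab between consecutive walls, the set $\{f\leq0\}$ will be compact and will contain a point where $f<0$. Each slab then contains a component of $\{f<0\}$ and a compact component of $\{f=0\}$.

Suppose first that $h=k-1$. Take the program constructed for Theorem 4.2(ii), with $d=k-1$ and $n=m+k+1$. It has $m+1$ variables.

The vector with entries $1$ on the objective block and $-1$ on the reversed block lies in $W^\perp$. It therefore equals $(\langle a_i,z\rangle)_i$ for some $z$. Replacing each $t_j$ by $\sigma^{z_j}t_j$ multiplies every term of the program, including $t_1$ and $t_2$, by $\sigma$. This leaves both $X(t)$ and $g_0(t)/(t_1+t_2)$ unchanged.

Now set $t_2=1$, and let $G=g_0/(1+t_1)$, a function of the remaining $m$ variables. The quantity $X$ is an increasing function of $t_1$, so the barriers of $V$ determine $K+1$ walls. By (12), $G$ is bounded below on these walls by a constant greater than 1. Each slab contains a rescaled point $t^*$ at which $G<1$. Choose a regular value $\gamma$ of $G$ sufficiently close to 1, and put
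$$f=g_0-\gamma(1+t_1).$$
On the part of a slab where $f\leq0$, every objective term is bounded above, and $t_1$ and $t_2$ are bounded away from zero. Thus every $\langle a_i,\log t\rangle$ is bounded above. Since $\sum_i\delta_i^*a_i=0$ with $\delta^*>0$, each is also bounded below. The exponent matrix has full column rank, so $\log t$ is bounded, as required.

Suppose next that $h=m$. Apply Corollary 3.1 with $d=m$, $\Psi=\kappa_{\rm III}$, $T=T'={\rm III}$, $r_1=0$, $r_2=\dots=r_m=r$, and the minus sign. Then $\varphi-\kappa_{\rm III}$ oscillates $K$ times, and
$$\Phi(x)-\kappa_{\rm III}(x_1)=\sum_{i=1}^{\nu}\exp\ell_i(x)+\ell_0(x)-\exp(-x_1),$$
where $\nu=1+(m-1)(3r+1)$ and the $\ell_i$ are affine functions with rational coefficients.

For a large integer $M$, put $\Phi_M=\Phi+M\kappa_{\rm III}(-\ell_0/M)$. By Lemma 3.2, this atomic function is regular over the same interval, and $\varphi_M-\kappa_{\rm III}$ oscillates $K$ times. With $x=\log t$, the function
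$$f=\Phi_M-\kappa_{\rm III}(x_1)=\sum_{i=1}^{\nu}\exp\ell_i+M\exp(\ell_0/M)-M-\exp(-x_1)$$
is a signomial with at most $\nu+3\leq m+k+1$ terms, at most two of them negative. The barriers give the walls.

Write $x=(x_1,y)$. By regularity and compactness, there is a $c>0$ such that $\Phi_M-\varphi_M\geq c$ whenever $x_1\in I$ and $|y-y(x_1)|=1$. Convexity then gives $\Phi_M-\varphi_M\geq c\,|y-y(x_1)|$ at all greater distances. Hence the sublevel sets of $f$ in each slab are compact. A small change in the constant term makes 0 a regular value, and Theorem 5.1 is proved. ∎

**Corollary 5.1.** In Theorem 5.1, the number of compact components of the zero set, and the number of components of $\{f<0\}$, can both be made at least

(i) $\big(\tfrac32+o(1)\big)\big[2m/(3k-6)\big]^{k-2}$, for fixed $k\geq3$ as $m\to\infty$;

(ii) $\big(\tfrac32+o(1)\big)\big[2k/(3m-3)\big]^{m-1}$, for fixed $m\geq2$ as $k\to\infty$;

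(iii) $(3^m-1)/2$, with $m\geq2$ variables and at most $4m$ terms.

The first two statements come from taking $r$ as large as possible, and the third from taking $r=1$ and $k=3m-1$.

Together with the upper bound of Ref. 11, statement (i) determines the largest number of components for fixed $k$ to within a factor of order $m$. In particular, the bound independent of $m$ obtained in Ref. 12 for $k=2$ has no analog for any $k\geq3$. Statement (iii) shows that a rule of signs for the set $\{f<0\}$, as sought in Problem 1.1 of Ref. 13, must allow exponentially many components as soon as two coefficients are negative.

The remaining factor of $m$ is not settled here. It is lost at the first level of the construction, where $\kappa_{\rm I}$ is matched by itself with only one node. Two-term prototype constraints remove this loss in Theorem 4.2(i), but they are not available within a single signomial. We do not know whether the true order for hypersurfaces is $m^{k-2}$, $m^{k-1}$, or something in between.

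Finally, each level of the construction works on a much smaller scale than the levels that follow it, and we have not bounded the size of the resulting exponents and coefficients. The theorems therefore count local minima and components, and make no assertion about the cost of computing them.

## References

1. Duffin, R. J., and Peterson, E. L., *Geometric Programming with Signomials*, Journal of Optimization Theory and Applications, Vol. 11, No. 1, 1973.
2. Duffin, R. J., Peterson, E. L., and Zener, C., *Geometric Programming—Theory and Application*, John Wiley and Sons, New York, 1967.
3. Passy, U., and Wilde, D. J., *Generalized Polynomial Optimization*, SIAM Journal on Applied Mathematics, Vol. 15, No. 5, 1967.
4. Avriel, M., and Williams, A. C., *Complementary Geometric Programming*, SIAM Journal on Applied Mathematics, Vol. 19, No. 1, 1970.
5. Bihan, F., and Sottile, F., *New Fewnomial Upper Bounds from Gale Dual Polynomial Systems*, Moscow Mathematical Journal, Vol. 7, No. 3, 2007.
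6. Bihan, F., Rojas, J. M., and Sottile, F., *On the Sharpness of Fewnomial Bounds and the Number of Components of Fewnomial Hypersurfaces*, Algorithms in Algebraic Geometry, Springer, New York, 2008.
7. Bihan, F., *Polynomial Systems with $\binom{n+k}{n}$ Positive Solutions*, arXiv:2612.02674, 2026.
8. Wang, M., and Wang, J., *Positive Roots of Fewnomial Systems: Unified Lower and Upper Bounds, and a Sharp Bivariate Five-Monomial Bound*, arXiv:2612.11382, 2026.
9. Pardalos, P. M., and Vavasis, S. A., *Quadratic Programming with One Negative Eigenvalue Is NP-Hard*, Journal of Global Optimization, Vol. 1, No. 1, 1991.
10. Amenta, N., and Ziegler, G. M., *Deformed Products and Maximal Shadows of Polytopes*, Contemporary Mathematics, Vol. 223, American Mathematical Society, Providence, Rhode Island, 1999.
11. Bihan, F., Humbert, T., and Tavenas, S., *New Bounds for the Number of Connected Components of Fewnomial Hypersurfaces*, arXiv:2208.04590, 2022.
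12. Deng, W., Rojas, J. M., and Russell, C., *Optimal Bounds for the Number of Pieces of Real Near-Circuit Hypersurfaces*, Preprint, 2025.
13. Feliu, E., and Telek, M. L., *On Generalizing Descartes' Rule of Signs to Hypersurfaces*, Advances in Mathematics, Vol. 408, Article 108582, 2022.
14. Fawzi, H., Saunderson, J., and Parrilo, P. A., *Semidefinite Approximations of the Matrix Logarithm*, Foundations of Computational Mathematics, Vol. 19, No. 2, 2019.
15. Szegő, G., *Orthogonal Polynomials*, 4th Edition, American Mathematical Society, Providence, Rhode Island, 1975.
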